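\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mm}{\mathbf{m}}

\title[A short proof of optimality and moment-SDP exactness]{A Short Proof of Optimality and Moment-SDP Exactness for Robust Two-Stage Convex Polynomial Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jiang, Hong and Yang characterized the Geoffrion properly efficient solutions of robust two-stage convex polynomial multiobjective problems with affine recourse and spectrahedral uncertainty. For SOS-convex data, they also gave an exact moment-SDP formulation. We give a short, self-contained proof of these theorems under the original hypotheses. Each existence statement is reduced to one exchange of quantifiers, which is justified by minimizing a finite sum of squares. No separation, alternative, minimax or duality theorem is quoted in the proofs, and Benson proper efficiency is not needed.
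\end{abstract}

\maketitle

\section{Introduction}

A decision with several competing goals must often be taken before its data are known. Robust optimization guards against every scenario in a given set \cite{BEN}, and its adjustable version lets part of the decision wait until the scenario is revealed \cite{BGGN}. With several objectives, one looks for solutions whose trade-off rates are bounded. These are the properly efficient solutions of Geoffrion \cite{Geo}.

We work with the model of Jiang, Hong and Yang \cite{JHY}. The scenarios form a nonempty bounded spectrahedron
\[
U:=\{u\in\R^s\mid H(u)\succeq0\},\qquad H(u):=H_0+\sum_{\ell=1}^s u_\ell H_\ell,
\]
where the $H_\ell$ are symmetric $\kappa\times\kappa$ matrices. For $r=1,\dots,p$ and $j=1,\dots,q$, the data are
\[
f_r(x,u):=f_r^0(x)+\sum_{\ell=1}^s u_\ell f_r^\ell(x),\qquad
g_j(x,u):=g_j^0(x)+\sum_{\ell=1}^s u_\ell g_j^\ell(x),
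\]
together with vectors $v_r,\theta_j\in\R^m$. The $f_r^\ell$ and $g_j^\ell$ are real polynomials on $\R^n$, and $f_r(\cdot,u)$ and $g_j(\cdot,u)$ are convex whenever $u\in U$. A decision $z=(x,y^0,W)$ consists of a first-stage vector $x\in\R^n$ and a recourse rule $u\mapsto y^0+Wu$, with $y^0\in\R^m$ and $W\in\R^{m\times s}$. Its worst-case costs and constraint values are
\begin{align*}
F_r(z)&:=\max_{u\in U}\varphi_r(z,u), & \varphi_r(z,u)&:=f_r(x,u)+v_r^\top(y^0+Wu),\\
G_j(z)&:=\max_{u\in U}\psi_j(z,u), & \psi_j(z,u)&:=g_j(x,u)+\theta_j^\top(y^0+Wu).
\end{align*}
The robust two-stage problem is
\begin{equation}\tag{RTCP}\label{RTCP}
\min_z\ \bigl(F_1(z),\dots,F_p(z)\bigr)\quad\text{s.t.}\quad G_j(z)\le0,\ j=1,\dots,q.
\end{equation}

Optimality conditions and semidefinite relaxations were known earlier for robust SOS-convex programs with one objective \cite{JLV} or several \cite{JL}, and for two-stage quadratic multiobjective problems \cite{CYLEL}. For \eqref{RTCP}, the main results of \cite{JHY} are a multiplier characterization of proper efficiency and an exact moment-SDP formulation. The proofs there use the equivalence of Geoffrion and Benson proper efficiency \cite{Ehr}, the separation and bipolar theorems, a convex theorem of the alternative \cite{Roc}, a minimax theorem \cite{Sion}, and semidefinite strong duality \cite{VB}.

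The shortest route we know in the earlier literature avoids Benson efficiency, but still rests on four existence theorems. Geoffrion's scalarization theorem supplies the weights. Convex programming duality then supplies the Lagrange multipliers, and a minimax theorem supplies the worst-case scenarios, as in \cite[Theorem~2.3]{JLV}. Semidefinite duality supplies the matrix variables of the relaxation.

We replace all four by one elementary lemma. In each case it is easy to write down a certificate that works against \emph{one} competing point. Lemma~\ref{lem:exchange} turns such certificates into a single one that works against \emph{all} points. The lemma allows an unbounded set of certificates, so it applies directly to the cones that occur in the theorems, and there is no degenerate multiplier to rule out afterwards.

\subsection*{Contributions}
We prove Theorems 3.1, 3.2, 4.1 and 4.2 of \cite{JHY} in full, and keep their numbers.
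\begin{itemize}
\item[(C1)] For the optimality conditions, the weights, multipliers and scenarios are found simultaneously, by one application of Lemma~\ref{lem:exchange}. The problem is not scalarized first.
\item[(C2)] For the exactness theorem, the same lemma gives both the scalarization and the semidefinite description of the worst case, in a few lines each.
\item[(C3)] Every auxiliary statement is proved. Apart from linear algebra and the definitions, we use only compactness and the first-derivative test at a minimum.
\end{itemize}

What we contribute is this reduction, and its tools are classical. Lemma~\ref{lem:exchange} is a case of Fan's minimax theorem \cite{Fan}, in the coercive form that goes back to Moreau \cite{Mor}. Its proof is a finite, one-sided version of the squared-violation argument of Brown and von Neumann \cite{BvN} and Nikaid\^o \cite{Nik}, which Calder \cite{Cal} recently presented for a pair of compact convex bodies. Lemma~\ref{lem:box} is a variant of the descriptions of proper efficiency by polyhedral cones due to Podinovskij and Nogin and to Weidner; see \cite[Proposition~8 and Corollary~7]{Wei}. The two uses of SOS-convexity come from Helton and Nie \cite{HN} and Lasserre \cite{Las}. The equivalence \eqref{eq:cone} and the maps between decisions and moment sequences are the ones used in \cite{JHY}.

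\subsection*{Outline}
Sect.~\ref{sect:2} contains the definitions and two lemmas. Sect.~\ref{sect:3} proves the optimality conditions. Sect.~\ref{sect:4} treats SOS-convex data and proves the exactness theorem, whose proof does not depend on Sect.~\ref{sect:3}. Sect.~\ref{sect:5} concludes.

\section{Preliminaries}\label{sect:2}

Inequalities between vectors are read componentwise, and $\R^p_{++}$ is the set of vectors with positive entries. We write $\mathbb S^\kappa_+$ for the positive semidefinite $\kappa\times\kappa$ matrices, and $\langle A,B\rangle:=\operatorname{tr}(AB)$ for symmetric $A,B$. This number is nonnegative when $A,B\succeq0$. The columns of $W$ are $W_1,\dots,W_s$, and we put $W_0:=y^0$.

The components of $F:=(F_1,\dots,F_p)$ and $G:=(G_1,\dots,G_q)$ are maxima of convex functions of $z\in\R^{n+m+ms}$. Hence they are convex, and so is the feasible set $\cF:=\{z\mid G(z)\le0\}$. Once a point $z^*=(x^*,y^{0*},W^*)\in\cF$ is fixed, we write
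\[
\Delta(z):=F(z)-F(z^*).
\]

\begin{definition}[Geoffrion properly efficient solution]\label{def:proper}
A point $z^*\in\cF$ is \emph{efficient} if no $z\in\cF$ has $\Delta(z)\le0$ and $\Delta(z)\ne0$. It is \emph{(Geoffrion) properly efficient} if, in addition, there is $M>0$ with the following property: whenever $z\in\cF$ and $\Delta_r(z)<0$, some index $k$ has $\Delta_k(z)>0$ and $-\Delta_r(z)\le M\Delta_k(z)$.
\end{definition}

The first lemma restates this definition in terms of weights that may depend on the competitor $z$.

\begin{lemma}\label{lem:box}
A point $z^*\in\cF$ is properly efficient if and only if there is $N\ge1$ such that
\begin{equation}\label{eq:box}
\text{for every $z\in\cF$, some $\alpha\in[1,N]^p$ satisfies $\alpha^\top\Delta(z)\ge0$.}
\end{equation}
In particular, a minimizer of $\alpha^\top F$ over $\cF$ is properly efficient if $\alpha\in\R^p_{++}$.
\end{lemma}

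\begin{proof}
Let $z^*$ be properly efficient and put $N:=1+pM$. Fix $z\in\cF$ and write $\Delta=\Delta(z)$. If $\Delta\ge0$, any $\alpha\in[1,N]^p$ will do. Otherwise let $\Delta_r<0$ be the smallest entry, and take $k$ from Definition~\ref{def:proper}. With $\alpha_k=N$ and all other weights equal to $1$, we get $\alpha^\top\Delta\ge p\Delta_r+pM\Delta_k\ge0$.

Conversely, let $z$ and $\alpha$ be as in \eqref{eq:box}. If $\Delta_r<0$ and $\Delta_k$ is the largest entry, then
\[
0<-\Delta_r\le-\alpha_r\Delta_r\le\sum_{i\ne r}\alpha_i\Delta_i\le\Delta_k\sum_{i\ne r}\alpha_i .
\]
Thus $\Delta_k>0$ and $-\Delta_r\le pN\Delta_k$. So $z^*$ is efficient, and properly so with $M=pN$. For the last assertion, rescale $\alpha$ so that its smallest entry is $1$.
\end{proof}

The second lemma exchanges the two quantifiers in statements such as \eqref{eq:box}.

\begin{lemma}[Exchange of quantifiers]\label{lem:exchange}
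Let $C$ and $K$ be convex subsets of Euclidean spaces, with $K$ closed. Let $\cL:C\times K\to\R$ be convex in its first variable and affine in its second. Assume that
\begin{itemize}
\item[(a)] for every $z\in C$, some $\xi\in K$ satisfies $\cL(z,\xi)\ge0$;
\item[(b)] there is $\bar z\in C$ such that $\{\xi\in K\mid\cL(\bar z,\xi)\ge c\}$ is bounded for every $c\in\R$.
\end{itemize}
Then some $\xi\in K$ satisfies $\cL(z,\xi)\ge0$ for every $z\in C$.
\end{lemma}

\begin{proof}
The sets $\{\xi\in K\mid\cL(z,\xi)\ge0\}$ are closed, and the one with $z=\bar z$ is compact. It therefore suffices to find a $\xi$ that works for finitely many given points $z_1=\bar z,z_2,\dots,z_\nu$ of $C$. By (b), the continuous function
\[
P(\xi):=\sum_{i=1}^\nu\max\{-\cL(z_i,\xi),0\}^2
\]
has bounded sublevel sets in $K$, so it has a minimizer $\xi^*\in K$. Put $w_i:=\max\{-\cL(z_i,\xi^*),0\}$. For $\xi\in K$, the derivative of $P$ at $\xi^*$ in the direction $\xi-\xi^*$ equals $2\sum_iw_i[\cL(z_i,\xi^*)-\cL(z_i,\xi)]$, and it is nonnegative. Hence
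\[
\sum_iw_i\cL(z_i,\xi)\le\sum_iw_i\cL(z_i,\xi^*)=-\sum_iw_i^2\qquad\text{for all }\xi\in K.
\]
If some $w_i$ were positive, then by convexity the point $z:=\sum_iw_iz_i/\sum_iw_i\in C$ would have $\cL(z,\xi)<0$ for all $\xi\in K$, contrary to (a). So all $w_i$ vanish, and $\xi^*$ works.
\end{proof}

\section{Optimality for Two-stage Convex Polynomial Multiobjective Problems}\label{sect:3}

Fix $z^*\in\cF$. Since $U$ is compact, the Slater condition of \cite{JHY} can be written as
\begin{equation}\label{eq:slater}
\text{there is $\bar z$ with $G_j(\bar z)<0$ for $j=1,\dots,q$.}
\end{equation}
Consider arrays $\xi=(\alpha_r^\ell,\lambda_j^\ell)$ of real numbers, indexed by $1\le r\le p$, $1\le j\le q$ and $0\le\ell\le s$. Write $\alpha_r:=\alpha_r^0$ and $\lambda_j:=\lambda_j^0$, and collect these entries in $\alpha\in\R^p$ and $\lambda\in\R^q$. Let $\Xi$ be the closed convex cone of arrays such that
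\begin{equation}\label{eq:lmi}
\alpha\ge0,\quad\lambda\ge0,\quad
\sum_{\ell=0}^s\alpha_r^\ell H_\ell\succeq0,\quad
\sum_{\ell=0}^s\lambda_j^\ell H_\ell\succeq0\qquad\text{for all }r,j.
\end{equation}
To each array we attach the vectors and the polynomial
\[
b_\ell:=\sum_{r}\alpha_r^\ell v_r+\sum_{j}\lambda_j^\ell\theta_j,\qquad
\Phi(x):=\sum_{\ell=0}^s\Bigl(\sum_r\alpha_r^\ell f_r^\ell(x)+\sum_j\lambda_j^\ell g_j^\ell(x)\Bigr)-\alpha^\top F(z^*).
\]
The optimality system of \cite{JHY} consists of \eqref{eq:lmi} and
\begin{gather}
\alpha\in\R^p_{++},\qquad b_0=b_1=\dots=b_s=0,\label{eq:balance}\\
\Phi(x)\ge\Phi(x^*)=0\qquad\text{for all }x\in\R^n.\label{eq:phi}
\end{gather}

The matrix inequalities have a simple meaning. For $t\ge0$ and $w\in\R^s$,
\begin{equation}\label{eq:cone}
tH_0+\sum_{\ell=1}^sw_\ell H_\ell\succeq0\iff w\in tU.
\end{equation}
For $t>0$, divide by $t$. For $t=0$, the left side gives $U+\R_+w\subseteq U$, which forces $w=0$ because $U$ is nonempty and bounded; the converse is clear.

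Thus an element of $\Xi$ is obtained by choosing $\alpha\ge0$, $\lambda\ge0$ and scenarios $u^r,\tilde u^j\in U$ freely, and setting $\alpha_r^\ell=\alpha_ru^r_\ell$ and $\lambda_j^\ell=\lambda_j\tilde u^j_\ell$ for $\ell\ge1$. Every element of $\Xi$ arises in this way. For such an array,
\begin{equation}\label{eq:lagrangian}
\begin{aligned}
\cL(z,\xi):=\Phi(x)+\sum_{\ell=0}^sb_\ell^\top W_\ell
&=\sum_r\alpha_r\bigl[\varphi_r(z,u^r)-F_r(z^*)\bigr]+\sum_j\lambda_j\psi_j(z,\tilde u^j)\\
&\le\alpha^\top\Delta(z)+\lambda^\top G(z).
\end{aligned}
\end{equation}
The first expression for $\cL$ is linear in $\xi$, and the second is convex in $z$. The inequality becomes an equality if the scenarios are chosen to attain the maxima $F_r(z)$ and $G_j(z)$.

\begin{theorem}[Necessary optimality conditions]\label{thm:nec}
If $z^*$ is properly efficient for \eqref{RTCP} and \eqref{eq:slater} holds, then the system \eqref{eq:lmi}--\eqref{eq:phi} has a solution.
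\end{theorem}

\begin{proof}
Take $N$ from Lemma~\ref{lem:box}. We apply Lemma~\ref{lem:exchange} to $\cL$ with
\[
C:=\R^{n+m+ms},\qquad K:=\{\xi\in\Xi\mid\alpha\in[1,N]^p\}.
\]
For (a), fix $z$ and choose the scenarios that give equality in \eqref{eq:lagrangian}. If $z\in\cF$, take $\lambda=0$ and $\alpha$ from \eqref{eq:box}. If some $G_j(z)>0$, take any $\alpha\in[1,N]^p$ and let $\lambda$ be a large multiple of the $j$-th unit vector. For (b), use the Slater point. If $\cL(\bar z,\xi)\ge c$, then $\sum_j\lambda_j|G_j(\bar z)|\le\alpha^\top\Delta(\bar z)-c$. This bounds $\lambda$, and hence $\xi$, because $\alpha$ and the scenarios are bounded.

We obtain $\xi\in K$ with $\Phi(x)+\sum_\ell b_\ell^\top W_\ell\ge0$ for all $x,W_0,\dots,W_s$. Therefore every $b_\ell$ vanishes and $\Phi\ge0$. Finally, $\Phi(x^*)=\cL(z^*,\xi)\le\lambda^\top G(z^*)\le0$ by \eqref{eq:lagrangian}.
\end{proof}

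The converse needs no constraint qualification.

\begin{theorem}[Sufficient optimality conditions]\label{thm:suf}
If $z^*\in\cF$ and the system \eqref{eq:lmi}--\eqref{eq:phi} has a solution, then $z^*$ is properly efficient for \eqref{RTCP}.
\end{theorem}

\begin{proof}
For $z\in\cF$, \eqref{eq:lagrangian} gives $0\le\Phi(x)=\cL(z,\xi)\le\alpha^\top\Delta(z)$. Apply the last assertion of Lemma~\ref{lem:box}.
\end{proof}

\section{SOS Characterizations and Moment-SDP Formulations}\label{sect:4}

Let $\Sigma[x]$ denote the set of sums of squares of real polynomials in $x$. We use the same definition of SOS-convexity as \cite{JHY}.

\begin{definition}[SOS-convex polynomial]
A polynomial $h$ on $\R^n$ is \emph{SOS-convex} if
\begin{equation}\label{eq:sosconvex}
h(x)-h(a)-\nabla h(a)^\top(x-a)
\end{equation}
is a sum of squares of polynomials in $(x,a)$.
\end{definition}

For each fixed $a\in\R^n$, the polynomial \eqref{eq:sosconvex} then lies in $\Sigma[x]$. We say that \emph{the data are SOS-convex} if all $f_r(\cdot,u)$ and $g_j(\cdot,u)$ with $u\in U$ are SOS-convex.

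\begin{theorem}[SOS characterization]\label{thm:sos}
Let the data be SOS-convex and let \eqref{eq:slater} hold. A point $z^*\in\cF$ is properly efficient for \eqref{RTCP} if and only if some array satisfies \eqref{eq:lmi}, \eqref{eq:balance}, $\Phi\in\Sigma[x]$ and $\Phi(x^*)=0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:suf}. For necessity, take the array given by Theorem~\ref{thm:nec}. By \eqref{eq:lagrangian} with $y^0=0$ and $W=0$, the polynomial $\Phi$ is a constant plus a nonnegative combination of the $f_r(\cdot,u^r)$ and $g_j(\cdot,\tilde u^j)$. So it is SOS-convex. By \eqref{eq:phi}, $\Phi(x^*)=0$ and $\nabla\Phi(x^*)=0$. Hence \eqref{eq:sosconvex} with $h=\Phi$ and $a=x^*$ is $\Phi$ itself.
\end{proof}

We turn to the exactness theorem. For $\alpha\in\R^p_{++}$, the weighted-sum problem is
\begin{equation}\tag{$\mathrm{RTCP}_\alpha$}\label{Pa}
\min\ \alpha^\top F(z)\quad\text{s.t.}\quad z\in\cF.
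\end{equation}
Geoffrion's scalarization theorem \cite{Geo} follows at once from Sect.~\ref{sect:2}.

\begin{proposition}\label{prop:scal}
A point $z^*\in\cF$ is properly efficient for \eqref{RTCP} if and only if it solves \eqref{Pa} for some $\alpha\in\R^p_{++}$.
\end{proposition}

\begin{proof}
Sufficiency is part of Lemma~\ref{lem:box}. For necessity, apply Lemma~\ref{lem:exchange} to $(z,\alpha)\mapsto\alpha^\top\Delta(z)$ with $C=\cF$ and $K=[1,N]^p$. Condition (a) is \eqref{eq:box}, and (b) holds because $K$ is bounded.
\end{proof}

The strict feasibility condition on $U$ is that
\begin{equation}\label{eq:strict}
H(\hat u)\succ0\qquad\text{for some }\hat u\in\R^s.
\end{equation}
The case of semidefinite duality that we need is another instance of Lemma~\ref{lem:exchange}.

\begin{lemma}\label{lem:sdp}
Assume \eqref{eq:strict}. For every affine function $a(u)=a_0+\sum_{\ell=1}^sa_\ell u_\ell$,
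\[
\max_{u\in U}a(u)=\min\bigl\{a_0+\langle H_0,Z\rangle\bigm|Z\succeq0,\ a_\ell+\langle H_\ell,Z\rangle=0,\ \ell=1,\dots,s\bigr\},
\]
and the minimum is attained.
\end{lemma}

\begin{proof}
Let $\mu$ be the left side. The equations on the right say that $a(u)+\langle H(u),Z\rangle$ is constant in $u$, and the constant is the quantity being minimized. It is at least $\mu$, because $\langle H(u),Z\rangle\ge0$ on $U$.

Apply Lemma~\ref{lem:exchange} to $(u,Z)\mapsto\mu-a(u)-\langle H(u),Z\rangle$ with $C=\R^s$ and $K=\mathbb S^\kappa_+$. For (a), take $Z=0$ if $u\in U$. If $u\notin U$, choose a vector $e$ with $e^\top H(u)e<0$ and let $Z$ be a large multiple of $ee^\top$. Condition (b) holds at $\hat u$, since there is $\varepsilon>0$ with $\langle H(\hat u),Z\rangle\ge\varepsilon\operatorname{tr}Z$ on $K$. We obtain $Z\succeq0$ with $a(u)+\langle H(u),Z\rangle\le\mu$ on all of $\R^s$. An affine function that is bounded above on $\R^s$ is constant, so $Z$ is feasible and has value $\mu$.
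\end{proof}

Fix $d\ge1$ such that all $f_r^\ell$ and $g_j^\ell$ have degree at most $2d$. A real sequence $\mm=(m_\beta)_{|\beta|\le2d}$, indexed by multi-indices $\beta\in\mathbb N^n$, defines a linear functional $L_\mm$ on the polynomials of degree at most $2d$ by $L_\mm(x^\beta):=m_\beta$. Put
\begin{gather*}
M_d(\mm):=(m_{\beta+\gamma})_{|\beta|,|\gamma|\le d},\qquad
x(\mm):=\bigl(L_\mm(x_1),\dots,L_\mm(x_n)\bigr),\\
\cM:=\{\mm\mid m_{\mathbf 0}=1,\ M_d(\mm)\succeq0\}.
\end{gather*}
Thus $\mm\in\cM$ means that $L_\mm(1)=1$ and that $L_\mm(h^2)\ge0$ whenever $\deg h\le d$. For a point $x\in\R^n$, the functional of $\mm^x:=(x^\beta)_{|\beta|\le2d}$ is evaluation at $x$. Hence $\mm^x\in\cM$ and $x(\mm^x)=x$.

The moment-SDP of \cite{JHY}, in the variables $\mm,y^0,W,(Z_r),(S_j)$, is
\begin{equation}\tag{$\mathrm{RTCP}^*_\alpha$}\label{SDP}
\begin{aligned}
\inf\quad&\sum_{r=1}^p\alpha_r\bigl[L_\mm(f_r^0)+v_r^\top y^0+\langle H_0,Z_r\rangle\bigr]\\
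\text{s.t.}\quad&L_\mm(f_r^\ell)+v_r^\top W_\ell+\langle H_\ell,Z_r\rangle=0,\\
&L_\mm(g_j^0)+\theta_j^\top y^0+\langle H_0,S_j\rangle\le0,\\
&L_\mm(g_j^\ell)+\theta_j^\top W_\ell+\langle H_\ell,S_j\rangle=0,\\
&\mm\in\cM,\quad Z_r\succeq0,\quad S_j\succeq0,
\end{aligned}
\end{equation}
where $1\le r\le p$, $1\le j\le q$ and $1\le\ell\le s$. To return from moments to decisions we need Lasserre's Jensen inequality \cite{Las}, whose proof we include.

\begin{lemma}\label{lem:jensen}
If $h$ is SOS-convex of degree at most $2d$ and $\mm\in\cM$, then $h(x(\mm))\le L_\mm(h)$.
\end{lemma}

\begin{proof}
For $a=x(\mm)$, write \eqref{eq:sosconvex} as $\sum_ih_i(x)^2$. Leading forms of squares cannot cancel, so $\deg h_i\le d$. Applying $L_\mm$ removes the gradient term and leaves $L_\mm(h)-h(a)=\sum_iL_\mm(h_i^2)\ge0$.
\end{proof}

\begin{theorem}[Exactness and recovery]\label{thm:main}
Let the data be SOS-convex and let \eqref{eq:strict} hold.
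\begin{itemize}
\item[(i)] For each $\alpha\in\R^p_{++}$, problems \eqref{Pa} and \eqref{SDP} have the same optimal value.
\item[(ii)] If $(x^*,y^{0*},W^*)$ is properly efficient for \eqref{RTCP}, then there are $\alpha\in\R^p_{++}$ and matrices $Z_r^*,S_j^*$ such that $(\mm^{x^*},y^{0*},W^*,(Z_r^*),(S_j^*))$ solves \eqref{SDP}.
\item[(iii)] If $\alpha\in\R^p_{++}$ and $(\mm^*,y^{0*},W^*,(Z_r^*),(S_j^*))$ solves \eqref{SDP}, then the decision $(x(\mm^*),y^{0*},W^*)$ is properly efficient for \eqref{RTCP}.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\alpha\in\R^p_{++}$. For $\zeta=(\mm,y^0,W)$ with $\mm\in\cM$, put
\begin{align*}
\widetilde F_r(\zeta)&:=\max_{u\in U}\bigl\{L_\mm(f_r(\cdot,u))+v_r^\top(y^0+Wu)\bigr\},\\
\widetilde G_j(\zeta)&:=\max_{u\in U}\bigl\{L_\mm(g_j(\cdot,u))+\theta_j^\top(y^0+Wu)\bigr\}.
\end{align*}
The expressions in braces are affine in $u$, so Lemma~\ref{lem:sdp} applies to each of them. It shows that $\zeta$ can be completed to a feasible point of \eqref{SDP} exactly when $\widetilde G(\zeta)\le0$. In that case a best completion exists, and its value is $\alpha^\top\widetilde F(\zeta)$. By Lemma~\ref{lem:jensen}, the decision $z:=(x(\mm),y^0,W)$ satisfies
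\[
F(z)\le\widetilde F(\zeta),\qquad G(z)\le\widetilde G(\zeta).
\]
Both are equalities when $\mm=\mm^x$, because $L_\mm$ is then evaluation at $x$.

Consequently, $\mm\mapsto x(\mm)$ takes each feasible point of \eqref{SDP} to a feasible point of \eqref{Pa} whose value is no larger. In the other direction, $x\mapsto\mm^x$ followed by a best completion takes each feasible point of \eqref{Pa} to a feasible point of \eqref{SDP} with the same value. This proves (i), infinite values included. It also shows that both maps take optimal solutions to optimal solutions. Now (ii) and (iii) follow from Proposition~\ref{prop:scal}.
\end{proof}

Condition \eqref{eq:strict} was used only to verify hypothesis (b) of Lemma~\ref{lem:exchange}. The standard example of an unattained semidefinite dual shows that neither can simply be dropped.

\begin{example}
Let $s=p=q=1$ and $H(u)=\left(\begin{smallmatrix}1&u\\u&0\end{smallmatrix}\right)$, so that $U=\{0\}$. Take $f_1=0$, $g_1(x,u)=u$ and $v_1=\theta_1=0$. Every decision is feasible, and \eqref{Pa} has value $0$. Problem \eqref{SDP}, however, requires a matrix $S\succeq0$ with $S_{11}\le0$ and $1+2S_{12}=0$. There is no such matrix, so its value is $+\infty$.
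\end{example}

\section{Conclusion}\label{sect:5}

The optimality and exactness theorems of \cite{JHY} follow from a single least-squares argument. Applied to the multipliers that satisfy \eqref{eq:lmi}, with the weights confined to a box, it gives the whole optimality system. Applied to the box alone and to the positive semidefinite cone, it gives the two existence statements behind the moment-SDP. The Slater condition and the strict feasibility of $U$ play the same part in these proofs: each provides one point at which the relevant certificates form a bounded set.

\end{document}
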